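\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\stopo}{\mathcal{T}^d_{0,T}}
\newcommand{\hM}{\widehat M}

\begin{document}
\title{Drivers of BSDEs that cannot be told apart by optimal stopping or by Dynkin games in discrete time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when two $g$-expectations lead to the same optimal stopping times in discrete time for every payoff. The drivers are Lipschitz and satisfy the usual monotonicity condition on the jump variable; they need not be normalized. In a Brownian filtration, this happens if and only if the two BSDEs differ by a random affine change of units which is the identity at the exercise dates. With additional Poisson jumps, the same characterization holds up to the first jump that the driver ignores, after which nothing is identified. The main step is a rigidity theorem: up to that time, the ranking of terminal positions alone determines the driver modulo affine changes of units. We deduce which pairs of drivers give the same Nash equilibria for all game options, and for which pairs all these games are in fact zero-sum.
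\end{abstract}

\section{Introduction}

Since the work of Pardoux and Peng \cite{PP}, backward stochastic differential equations (BSDEs) have been a standard way of describing an agent's attitude to risk. A driver $g$ defines operators $\ce^g_{t,\tau}$, and $-\ce^g_{t,\tau}(\eta)$ is the risk at time $t$ of a position $\eta$ due at time $\tau$. Grigorova and Quenez \cite{GQ} studied agents of this kind who can act only at the dates $0,1,\dots,T$. They solved the problem
\begin{equation}\label{osp}
V^g_0=\sup_{\tau\in\stopo}\ce^g_{0,\tau}(\xi_\tau),
\end{equation}
where $\stopo$ is the set of stopping times with values in these dates. They also constructed a Nash equilibrium between the buyer and the seller of a game option \cite{Kifer} who use different drivers; see \cite{GQY} for an extension. Their drivers are not required to satisfy a normalization such as $g(t,y,0,0)=0$.

In this model the driver acts in continuous time, while the agent acts in discrete time. We ask \emph{how much of the driver is revealed by the agent's decisions}.

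Some information is lost. Between two dates, the agent may record a value $y$ as $A_ty+B_t$, where $A>0$ and $B$ are It\^o processes. Suppose for the moment that there are no jumps, and write $dA=A(a\,dt+\alpha\,dW)$ and $dB=b\,dt+\gamma\,dW$. The driver $g$ is then replaced by the driver $h$ defined by
\begin{equation}\label{intro}
h\big(t,A_ty+B_t,A_t(z+\alpha_ty)+\gamma_t\big)=A_t\big(g(t,y,z)-a_ty-\alpha_tz\big)-b_t .
\end{equation}
If $(A_k,B_k)=(1,0)$ at each date $k$, no decision is affected.

Our main result (Theorem \ref{thm_stop}) is that, without jumps, nothing else is lost. Two Lipschitz drivers give the same optimal stopping times in \eqref{osp} for all payoffs if and only if they are related in this way. With jumps, under the monotonicity assumption of \cite{GQ}, there is exactly one further ambiguity. The driver may give no weight to certain jumps, and its values after the first of them are then arbitrary.

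The result rests on a rigidity statement (Theorem \ref{thm_rigid}): if $\ce^g_{0,T}$ and $\ce^h_{0,T}$ merely \emph{rank} terminal positions in the same way, then $g$ and $h$ differ by an affine change of units until the first ignored jump. One consequence is that a deterministic, time-independent driver is determined, among such drivers, by the single map $\ce^g_{0,T}$. For game options, we show that the equilibria identify each player's driver to the same extent as \eqref{osp} does. We also show that the buyer's equilibrium risk is unique for every option exactly when all these games are zero-sum, and we describe the corresponding pairs of drivers (Theorem \ref{thm_game}).

The recovery of a driver from initial values goes back to Chen \cite{Chen}. He proved, in the Brownian case, that $\ce^g_{0,T}$ determines $g$ among drivers which are continuous in time and satisfy $g(t,y,0)=0$. Extensions and converse comparison theorems are given in \cite{BCHMP,CHMP,Jiang}, in \cite{LT} for reflected equations, and in \cite{DS} for forward-backward equations with jumps. The closest work is that of Shi, Fan and Jiang \cite{SFJ}. They show by an example that uniqueness from deterministic terminal times fails without a weak normalization, and they recover it by using all stopping times as terminal times (see also \cite[Lemma 2.3]{LT}). These uniqueness theorems give conditions under which $g=h$. In the setting of \cite{GQ} there is neither a normalization nor access to all stopping times, and the problem is to describe \emph{all} the drivers which share the data. To our knowledge, this has not been done, even without jumps.

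The classical arguments rely on the strict comparison theorem, which can fail under the assumptions of \cite{GQ}. We use instead the fact that a Lipschitz BSDE is almost risk-neutral towards a lottery which is resolved very quickly. A related effect lies behind the convexification in \cite{BER}. Such lotteries allow us to argue as in the uniqueness part of the von Neumann--Morgenstern theorem, and Savage's notion of a null event takes the place of strict monotonicity. Changes of variable in BSDEs are of course classical \cite{DE,EPQ}, and they are used in \cite{BDMS} to construct law-invariant BSDEs. Our contribution is the converse statement.

Section \ref{s2} fixes the notation. Section \ref{s3} contains the rigidity theorem and its application to optimal stopping, and Section \ref{s4} treats game options. In Section \ref{s5} we discuss random exercise dates and two limits of the result. The ignored jumps are analysed in the Appendix.

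\section{The framework}\label{s2}

Let $T\geq1$ be an integer and let $\nu$ be a $\sigma$-finite measure, possibly zero, on a standard Borel space $(E,\mathcal K)$. The space $L^2_\nu=L^2(E,\nu)$ is then separable. Let $(\cf_t)_{t\in[0,T]}$ be the completed filtration generated by a one-dimensional Brownian motion $W$ and an independent Poisson random measure $N$ with compensator $dt\otimes\nu(de)$. The compensated measure is $\tilde N$. We write $\mathcal S^2$ for the RCLL adapted processes with square-integrable supremum. We write $H^2$ and $H^2_\nu$ for the predictable processes which are square-integrable for $dP\otimes dt$ and $dP\otimes dt\otimes d\nu$ respectively.

\begin{definition}
A predictable map $g(\omega,t,y,z,\ell)$, with $(y,z,\ell)\in\R^2\times L^2_\nu$, is a \emph{Lipschitz driver} if $g(\cdot,0,0,0)\in H^2$ and, for some $K$, $dP\otimes dt$-a.e.,
$$|g(t,y,z,\ell)-g(t,y',z',\ell')|\le K(|y-y'|+|z-z'|+\|\ell-\ell'\|_\nu).$$
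It is \emph{admissible} if, in addition,
\begin{equation}\label{mono}
g(t,y,z,\ell)-g(t,y,z,\ell')\geq\langle\theta_t^{y,z,\ell,\ell'},\ell-\ell'\rangle_\nu
\end{equation}
for a map $\theta$, predictable and jointly measurable, with $\theta\geq-1$ and $\|\theta\|_\nu\le K$.
\end{definition}

These are the drivers of \cite{GQ}. Unless stated otherwise, all drivers below are admissible, and $K$ is a constant which serves for the drivers under consideration.

A \emph{$g$-martingale} is a process $M\in\mathcal S^2$ such that, for some integrands $(Z,L)\in H^2\times H^2_\nu$,
\begin{equation}\label{bsde}
dM_t=-g(t,M_t,Z_t,L_t)\,dt+Z_t\,dW_t+\int_EL_t(e)\,\tilde N(dt,de).
\end{equation}
For a stopping time $\tau\le T$ and $\eta\in L^2(\cf_\tau)$, equation \eqref{bsde} has a unique solution on $[0,\tau]$ with $M_\tau=\eta$. This is true for every Lipschitz driver, and the solution is denoted by $\ce^g_{\cdot,\tau}(\eta)$. We use the following standard properties (see \cite{QS}, and \cite[Prop. A.1]{GQ} for locality).
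\begin{itemize}
\item \emph{Consistency:} $\ce^g_{0,\sigma}\circ\ce^g_{\sigma,\tau}=\ce^g_{0,\tau}$ for $\sigma\le\tau$.
\item \emph{Locality:} if $\xi=\xi'$ on $G\in\cf_\tau$, then $\ce^g_{\tau,T}(\xi)=\ce^g_{\tau,T}(\xi')$ on $G$.
\item \emph{Comparison:} if $g\le h$ and $\eta\le\eta'$, then $\ce^g_{\cdot,\tau}(\eta)\le\ce^h_{\cdot,\tau}(\eta')$.
\item \emph{Estimates:} for a constant $C$ independent of $\tau$ and $\eta$, the map $\ce^g_{0,\tau}$ is $C$-Lipschitz on $L^2(\cf_\tau)$, and $(M,Z,L)$ has norm at most $C(1+\|\eta\|_2)$.
\end{itemize}

As in \cite{CHMP}, we shall also solve \eqref{bsde} forwards in time.

\begin{lemma}\label{forward}
\begin{enumerate}
\item[(i)] For each $(y,z,\ell)$ there is a $g$-martingale $M^{y,z,\ell}$ starting from $y$ with constant integrands $(z,\ell)$. For $y>y'$,
$$e^{-KT}(y-y')\le M^{y,z,\ell}-M^{y',z,\ell}\le e^{KT}(y-y').$$
\item[(ii)] For each stopping time $\tau\le T$ and $\eta\in L^2(\cf_\tau)$ there is a $g$-martingale $M$ with $M_\tau=\eta$ whose integrands vanish after $\tau$. Its terminal value $\Pi^g_\tau\eta$ satisfies $\Pi^g_\tau\eta=\Pi^g_\tau\eta'$ on $\{\eta=\eta'\}$. In particular, $\ce^g_{t,T}$ maps $L^2(\cf_T)$ onto $L^2(\cf_t)$.
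\item[(iii)] Let $\Phi(\omega,t,y,z,\ell)$ be measurable, and continuous in $(y,z,\ell)$. If $\Phi(t,M_t,Z_t,L_t)=0$ $dP\otimes dt$-a.e. for every $g$-martingale, then $\Phi(t,\cdot)\equiv0$ $dP\otimes dt$-a.e.
\end{enumerate}
\end{lemma}

\begin{proof}
When the integrands are prescribed, subtracting the stochastic integrals turns \eqref{bsde} into a Lipschitz ordinary differential equation for each $\omega$. Gronwall's lemma gives (i). For (ii), take $\ce^g_{\cdot,\tau}(\eta)$ up to $\tau$ and solve this equation after $\tau$. For (iii), apply the hypothesis to $M^{y,z,\ell}$ with $y$ rational and $(z,\ell)$ in a countable dense set. By (i), $y\mapsto M_t^{y,z,\ell}(\omega)$ is a homeomorphism of $\R$. Hence, outside one null set, $\Phi(\omega,t,\cdot)$ vanishes on a dense set.
\end{proof}

\section{Drivers with the same optimal stopping times}\label{s3}

\subsection{Affine changes of units}

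\begin{definition}
A \emph{gauge} is a pair of processes $(A,B)$ of the form
\begin{equation}\label{gauge}
\begin{aligned}
dA_t&=A_{t-}\Big(a_t\,dt+\alpha_t\,dW_t+\int_E\beta_t(e)\,\tilde N(dt,de)\Big),\\
dB_t&=b_t\,dt+\gamma_t\,dW_t+\int_E\delta_t(e)\,\tilde N(dt,de),
\end{aligned}
\end{equation}
with predictable coefficients, such that $A$ and $1+\beta$ lie between two positive constants, $a$, $\alpha$ and $\|\beta\|_\nu$ are bounded, $b,\gamma\in H^2$, and $\delta\in H^2_\nu$. We associate with it the affine bijections
$$\Lambda_t(y,z,\ell)=A_{t-}\big(y,\ z+\alpha_ty,\ (1+\beta_t)\ell+\beta_ty\big)+(B_{t-},\gamma_t,\delta_t)$$
of $\R^2\times L^2_\nu$, and we define $g^{A,B}$ by
\begin{equation}\label{transform}
g^{A,B}\big(t,\Lambda_t(y,z,\ell)\big)=A_{t-}\big(g(t,y,z,\ell)-a_ty-\alpha_tz-\langle\beta_t,\ell\rangle_\nu\big)-b_t .
\end{equation}
\end{definition}

\begin{proposition}\label{prop_gauge}
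The driver $g^{A,B}$ is admissible, and $M\mapsto AM+B$ is a bijection from the $g$-martingales onto the $g^{A,B}$-martingales.
\end{proposition}

\begin{proof}
The maps $\Lambda_t$ and $\Lambda_t^{-1}$ are uniformly Lipschitz, and their values at $0$ are square-integrable. Hence $g^{A,B}$ is a Lipschitz driver. It satisfies \eqref{mono} with $(\theta-\beta)/(1+\beta)\geq-1$ in place of $\theta$. For a $g$-martingale $M$,
$$d[A,M]_t=A_{t-}\big(\alpha_tZ_t+\langle\beta_t,L_t\rangle_\nu\big)dt+A_{t-}\int_E\beta_t(e)L_t(e)\,\tilde N(dt,de).$$
By the product rule, the integrands of $AM+B$ are the last two components of $\Lambda_t(M_{t-},Z_t,L_t)$. Its drift is minus the right-hand side of \eqref{transform} at $(M_{t-},Z_t,L_t)$. So $AM+B$ is a $g^{A,B}$-martingale. The map is bijective because $\xi\mapsto A_T\xi+B_T$ is a bijection of $L^2(\cf_T)$.
\end{proof}

\begin{Remark}\label{example}
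A gauge may equal $(1,0)$ at all integer dates and still have a martingale part. Let $\sigma=\inf\{t:|W_t|=1\}\wedge\frac12$ and $B=0$. Let $\log A_t$ equal $W_{t\wedge\sigma}$ on $[0,\frac12]$, $2(1-t)W_\sigma$ on $[\frac12,1]$, and $0$ afterwards. For $g=-\kappa|z|$ we obtain
$$g^{A,B}(t,y,z)=\begin{cases}-\kappa|z-y|-z+y/2,& t\le\sigma,\\ -\kappa|z|+2W_\sigma\,y,&\frac12<t\le1,\\ -\kappa|z|,&\text{otherwise.}\end{cases}$$
By Proposition \ref{prop_gauge}, this driver has the same operators $\ce_{k,k+1}$ as $g$. It therefore has the same discrete-time supermartingales and Snell envelopes in the sense of \cite{GQ}.
\end{Remark}

\subsection{Negligible events and fast lotteries}

\begin{definition}
An event $G\in\cf_T$ is \emph{negligible} for $g$ if $\ce^g_{0,T}(\xi)=\ce^g_{0,T}(\xi')$ whenever $\xi=\xi'$ outside $G$.
\end{definition}

A countable union of negligible events is negligible: change $\xi$ on one event at a time and use continuity in $L^2$. So there is a largest negligible event $G^*$, up to null sets. We have $P(G^*)<1$, since $\ce^g_{0,T}$ is not constant. Let $R_t=P(\Omega\setminus G^*\,|\,\cf_t)$ and
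$$\zeta=\zeta^g=\inf\{t\in[0,T]:R_t=0\},\qquad\inf\varnothing=\infty .$$
Then $\zeta>0$. A non-negative martingale stays at $0$ once it is there, so $\{\zeta\le t\}=\{R_t=0\}$. Consequently,
\begin{equation}\label{negl}
G\in\cf_t\text{ is negligible}\iff G\subset\{\zeta\le t\}\text{ a.s.}
\end{equation}
``Before $\zeta$'' will mean on the set $\{(\omega,t)\in\Omega\times[0,T]:t<\zeta(\omega)\}$. Two drivers are equal before $\zeta$ if they are the same function of $(y,z,\ell)$ at $dP\otimes dt$-almost every point of this set.

The time $\zeta$ can be read off the driver. We say that a predictable set $D\subset\Omega\times[0,T]\times E$ is \emph{ignored} by $g$ if, $dP\otimes dt$-a.e., its section $D_t$ has finite $\nu$-measure and
\begin{equation}\label{ignored}
g(t,y,z,\ell+\ell'\I_{D_t})=g(t,y,z,\ell)-\int_{D_t}\ell'\,d\nu\quad\text{for all }y,z,\ell,\ell'.
\end{equation}
Let $\zeta_D$ be the first time at which $N$ has an atom in $D$, with $\zeta_D=\infty$ if there is none.

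\begin{proposition}\label{prop_zeta}
We have $\zeta\le\zeta_D$ for every ignored set $D$, with equality for at least one of them. If $\nu=0$, or if \eqref{mono} holds with $\theta>-1$, then $\zeta=\infty$.
\end{proposition}

The proof is in the Appendix. For example, if $\nu$ is finite and $g=-\int_E\ell\,d\nu$, then $\zeta$ is the first jump time of $N$.

The next lemma says that a lottery drawn just before time $t$ is worth approximately its mean, whatever the driver.

\begin{lemma}\label{lottery}
Let $t\in(0,T]$, and let $\lambda_0,\dots,\lambda_m\geq0$ be $\cf_t$-measurable with sum $1$. There are $\cf_t$-measurable partitions $(G^n_0,\dots,G^n_m)$ of $\Omega$ such that, for every driver $g$ and all $\eta_0,\dots,\eta_m\in L^2(\cf_t)$,
$$\lim_{n\to\infty}\ce^g_{0,t}\Big(\sum_i\eta_i\I_{G^n_i}\Big)=\ce^g_{0,t}\Big(\sum_i\lambda_i\eta_i\Big).$$
\end{lemma}

\begin{proof}
Let $s_n<t$ increase to $t$, and write $\E_n=\E[\,\cdot\,|\cf_{s_n}]$. By martingale representation, $\E_n\eta\to\eta$ in $L^2$ for every $\eta\in L^2(\cf_t)$. Let $U_n$ be a function of $W_t-W_{s_n}$ which is uniform on $(0,1)$, and put
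$$G_i^n=\Big\{\sum_{j<i}\E_n\lambda_j\le U_n<\sum_{j\le i}\E_n\lambda_j\Big\}.$$
Since $U_n$ is independent of $\cf_{s_n}$, we have $\E_n\I_{G^n_i}=\E_n\lambda_i$. Set $\eta^n=\sum_i\eta_i\I_{G^n_i}$ and $\bar\eta=\sum_i\lambda_i\eta_i$. Then
$$\Big\|\E_n\eta^n-\sum_i(\E_n\lambda_i)(\E_n\eta_i)\Big\|_2\le\sum_i\|\eta_i-\E_n\eta_i\|_2\longrightarrow0,$$
so $\E_n\eta^n\to\bar\eta$ in $L^2$. Taking conditional expectations in \eqref{bsde} and using the Cauchy--Schwarz inequality gives, for $\eta\in L^2(\cf_t)$,
$$\|\ce^g_{s_n,t}(\eta)-\E_n\eta\|_2\le C'\sqrt{t-s_n}\,(1+\|\eta\|_2).$$
The sequence $(\eta^n)$ is bounded in $L^2$. Hence $\ce^g_{s_n,t}(\eta^n)-\ce^g_{s_n,t}(\bar\eta)\to0$ in $L^2$. It remains to apply the uniformly Lipschitz maps $\ce^g_{0,s_n}$.
\end{proof}

We deduce a substitute for the strict comparison theorem.

\begin{lemma}\label{separation}
Let $t\in(0,T]$ and $u,u'\in L^2(\cf_t)$. Suppose that
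\begin{equation}\label{sep}
\ce^g_{0,t}\big(\lambda u+(1-\lambda)w\big)=\ce^g_{0,t}\big(\lambda u'+(1-\lambda)w\big)
\end{equation}
for all $w\in L^2(\cf_t)$ and all $\lambda=\I_G$ with $G\in\cf_t$. Then $u=u'$ on $\{t<\zeta\}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lottery}, \eqref{sep} extends to all $\cf_t$-measurable $\lambda$ with values in $[0,1]$. Let $\mathcal Q$ be the set of $p\in L^2(\cf_t)$ such that $\ce^g_{0,t}(\cdot+p)=\ce^g_{0,t}(\cdot)$. It is a closed additive subgroup of $L^2(\cf_t)$.

If $0\le\lambda\le\frac12$, the map $w\mapsto\lambda u+(1-\lambda)w$ is onto $L^2(\cf_t)$, so $\lambda(u'-u)\in\mathcal Q$. Taking sums and differences, we get $\chi(u'-u)\in\mathcal Q$ for every bounded $\cf_t$-measurable $\chi$. Since $\mathcal Q$ is closed, it contains every $p\in L^2(\cf_t)$ which vanishes outside $G_0=\{u\neq u'\}$.

If $\xi=\xi'$ outside $G_0$, locality now gives $\ce^g_{t,T}(\xi)-\ce^g_{t,T}(\xi')\in\mathcal Q$, whence $\ce^g_{0,T}(\xi)=\ce^g_{0,T}(\xi')$. Thus $G_0$ is negligible, and \eqref{negl} applies.
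\end{proof}

\begin{lemma}\label{free}
\begin{enumerate}
\item[(i)] Two $g$-martingales whose terminal values agree on $\{T<\zeta\}$ are equal before $\zeta$.
\item[(ii)] If $S\in\mathcal S^2$ is equal to a $g$-martingale before $\zeta$, then it is equal to some $g$-martingale on the closed interval $[0,\zeta\wedge T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Call them $M$ and $M'$. Fix $t\in(0,T]$, $G\in\cf_t$ and $w\in L^2(\cf_t)$. By locality and consistency,
$$\ce^g_{0,t}(M_t\I_G+w\I_{G^c})=\ce^g_{0,T}\big(M_T\I_G+(\Pi^g_tw)\I_{G^c}\big).$$
The right-hand side is unchanged if $M$ is replaced by $M'$, because $\{\zeta\le T\}$ is negligible. By Lemma \ref{separation}, $M_t=M'_t$ on $\{t<\zeta\}$. Right-continuity gives the claim.

(ii) Suppose that $S=M$ before $\zeta$. Let $M'$ be a $g$-martingale with $M'_{\zeta\wedge T}=S_{\zeta\wedge T}$. Then $M'_T=M_T$ on $\{T<\zeta\}$, so $M'=M=S$ before $\zeta$ by (i).
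\end{proof}

The next statement is the easy half of both our main theorems.

\begin{proposition}\label{suff}
Suppose that $h=g^{A,B}$ before $\zeta=\zeta^g$. Let $\tau\le T$ be a stopping time such that $(A_\tau,B_\tau)=(1,0)$ on $\{\tau<\zeta\}$. Then $\ce^h_{0,\tau}=A_0\,\ce^g_{0,\tau}+B_0$.
\end{proposition}

\begin{proof}
Let $\hM$ be an $h$-martingale with $\hM_\tau=\eta$. On $[0,\zeta\wedge T]$ it solves the equation with driver $g^{A,B}$. By Lemma \ref{forward}(ii) and Proposition \ref{prop_gauge}, it equals $AM+B$ on this interval for some $g$-martingale $M$. Then $M_\tau=\eta$ on $\{\tau<\zeta\}$, so $\Pi^g_\tau M_\tau=\Pi^g_\tau\eta$ on $\{T<\zeta\}$. Therefore
$$M_0=\ce^g_{0,T}(\Pi^g_\tau M_\tau)=\ce^g_{0,T}(\Pi^g_\tau\eta)=\ce^g_{0,\tau}(\eta),$$
while $\ce^h_{0,\tau}(\eta)=\hM_0=A_0M_0+B_0$.
\end{proof}

\subsection{A rigidity theorem for $g$-expectations}

\begin{theorem}\label{thm_rigid}
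Let $g,h$ be admissible drivers and $\zeta=\zeta^g$. The following are equivalent.
\begin{enumerate}
\item[(i)] For all $\xi,\xi'\in L^2(\cf_T)$, $\ \ce^g_{0,T}(\xi)\le\ce^g_{0,T}(\xi')$ if and only if $\ce^h_{0,T}(\xi)\le\ce^h_{0,T}(\xi')$.
\item[(ii)] There is a gauge with $(A_T,B_T)=(1,0)$ on $\{T<\zeta\}$ such that $h=g^{A,B}$ before $\zeta$.
\end{enumerate}
In this case $\zeta^h=\zeta$, the gauge is unique before $\zeta$, and for every $\xi\in L^2(\cf_T)$,
\begin{equation}\label{affine}
\ce^h_{t,T}(\xi)=A_t\,\ce^g_{t,T}(\xi)+B_t\quad\text{before }\zeta .
\end{equation}
\end{theorem}

\begin{proof}
Proposition \ref{suff} shows that (ii) implies (i). Assume (i). Both functionals map onto $\R$, so $\ce^h_{0,T}=\psi\circ\ce^g_{0,T}$ for an increasing bijection $\psi$ of $\R$, which is necessarily continuous. The two drivers have the same negligible events, so $\zeta^h=\zeta$. For terminal values $\xi_i$ we write $M^i=\ce^g_{\cdot,T}(\xi_i)$ and $\hM^i=\ce^h_{\cdot,T}(\xi_i)$.

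\medskip\noindent\emph{Step 1: convex combinations.}
Let $t\in(0,T]$, and let $(\lambda_i)$ and $(G^n_i)$ be as in Lemma \ref{lottery}. Apply the identity $\ce^h_{0,T}=\psi\circ\ce^g_{0,T}$ to $\sum_i\xi_i\I_{G^n_i}$, use locality and consistency, and let $n\to\infty$. This gives
\begin{equation}\label{mix}
\ce^h_{0,t}\Big(\sum_i\lambda_i\hM^i_t\Big)=\psi\Big(\ce^g_{0,t}\Big(\sum_i\lambda_iM^i_t\Big)\Big).
\end{equation}

\noindent\emph{Step 2: definition of $A$ and $B$.}
From now on $\xi_0=\Pi^g_00$ and $\xi_1=\Pi^g_01$. The processes $M^0$ and $M^1$ are absolutely continuous. The difference $M^1-M^0$ lies in $[e^{-KT},e^{KT}]$ and has a bounded derivative.

Put $p_t=e^{-K(2T-t)}$. The process $\hM^0+p$ solves the BSDE with driver $h(t,y-p_t,z,\ell)-Kp_t\le h(t,y,z,\ell)$ and terminal value $\xi_0+e^{-KT}\le\xi_1$. By comparison, $\hM^1-\hM^0\geq p$. The symmetric argument gives $\hM^1-\hM^0\le1/p$. Define
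\begin{equation}\label{AB}
A=\frac{\hM^1-\hM^0}{M^1-M^0},\qquad B=\hM^0-AM^0 .
\end{equation}
With $c=e^{3KT}$ we have $1/c\le A\le c$. Moreover $B\in\mathcal S^2$ and $(A_T,B_T)=(1,0)$.

By the product rule, $A$ has the form \eqref{gauge} with $a,\alpha\in H^2$ and $\beta\in H^2_\nu$. At each atom $(t,e)$ of $N$, $1+\beta_t(e)=A_t/A_{t-}\in[c^{-2},c^2]$. By the compensation formula this bound holds $dP\otimes dt\otimes d\nu$-a.e., and we may assume that it holds everywhere. Finally,
\begin{equation}\label{dB}
dB_t=d\hM^0_t-M^0_t\,dA_t+A_t\,g(t,M^0_t,0,0)\,dt .
\end{equation}
So $B$ has the form \eqref{gauge}, with coefficients which are square-integrable along almost every path.

\medskip\noindent\emph{Step 3: proof of \eqref{affine}.}
Let $\xi_2$ be arbitrary and fix $t\in(0,T]$. Put
$$r=\frac{M^2_t-M^0_t}{M^1_t-M^0_t},\qquad \rho=\frac{|r-1|+|r|+1}{2},\qquad(\mu_0,\mu_1,\mu_2)=\frac{(r-1,\,-r,\,1)}{\rho}.$$
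Then $\sum_i\mu_i=0$ and $\sum_i|\mu_i|=2$. The positive parts $(\mu_i^+)$ and the negative parts $(\mu_i^-)$ are thus two $\cf_t$-measurable probability vectors. Also $\sum_i\mu_iM^i_t=0$, so that
$$u:=\sum_i\mu_i^+M^i_t=\sum_i\mu_i^-M^i_t .$$
Let $v^\pm=\sum_i\mu_i^\pm\hM^i_t\in L^2(\cf_t)$. By \eqref{AB},
$$v^+-v^-=(\hM^2_t-A_tM^2_t-B_t)/\rho .$$
Given $w\in L^2(\cf_t)$ and $G\in\cf_t$, take $\xi_3=\Pi^h_tw$. Apply \eqref{mix} with the weights $(\mu_0^\pm\I_G,\mu_1^\pm\I_G,\mu_2^\pm\I_G,\I_{G^c})$:
$$\ce^h_{0,t}(v^\pm\I_G+w\I_{G^c})=\psi\big(\ce^g_{0,t}(u\I_G+M^3_t\I_{G^c})\big).$$
The right-hand side does not depend on the sign. Lemma \ref{separation}, applied to $h$, gives $v^+=v^-$ on $\{t<\zeta\}$. By right-continuity, the processes \eqref{AB} satisfy \eqref{affine}.

\medskip\noindent\emph{Step 4: the relation between the drivers.}
Let $M$ be any $g$-martingale, with integrands $(Z,L)$. By Step 3 and Lemma \ref{free}(ii) for $h$, the process $AM+B$ equals an $h$-martingale on $[0,\zeta\wedge T]$. The computation of its drift and integrands in Proposition \ref{prop_gauge} remains valid after localization. The drift and the integrands of a process are unique. Hence the equality
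\begin{equation}\label{relation}
h\big(t,\Lambda_t(y,z,\ell)\big)=A_{t-}\big(g(t,y,z,\ell)-a_ty-\alpha_tz-\langle\beta_t,\ell\rangle_\nu\big)-b_t
\end{equation}
holds at $(y,z,\ell)=(M_t,Z_t,L_t)$, $dP\otimes dt$-a.e. before $\zeta$. By Lemma \ref{forward}(iii), a.e. before $\zeta$ it holds for all $(y,z,\ell)$.

\medskip\noindent\emph{Step 5: bounds on the coefficients.}
Subtract \eqref{relation} at $(0,0,0)$ from \eqref{relation} at $(0,1,0)$, at $(0,0,\beta_t)$ and at $(1,0,0)$. The Lipschitz property of $g$ and $h$ gives, a.e. before $\zeta$,
$$|\alpha_t|\le2K,\qquad\|\beta_t\|_\nu\le K(1+c^2),\qquad|a_t|\le K(2+|\alpha_t|+\|\beta_t\|_\nu).$$
By \eqref{dB}, the coefficients of $B$ are then square-integrable on $[0,\zeta\wedge T]$. So $(A,B)$ stopped at $\zeta$ is a gauge, and (ii) holds.

\medskip
It remains to prove uniqueness. Let $(A,B)$ be any gauge as in (ii), and let $M=\ce^g_{\cdot,T}(\xi)$. On $[0,\zeta\wedge T]$, the process $AM+B$ equals an $h$-martingale whose terminal value is $\xi$ on $\{T<\zeta\}$. Lemma \ref{free}(i) gives \eqref{affine} for this gauge. Applied to $\xi_0$ and $\xi_1$, this identity forces \eqref{AB} before $\zeta$.
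\end{proof}

\begin{corollary}\label{cor}
Let $g,h$ be admissible drivers with $\ce^g_{0,T}=\ce^h_{0,T}$.
\begin{enumerate}
\item[(i)] If $g(t,\cdot,0,0)=h(t,\cdot,0,0)$ $dP\otimes dt$-a.e., then $g=h$ before $\zeta^g$.
\item[(ii)] If $g$ and $h$ depend neither on $\omega$ nor on $t$, then $g=h$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The processes $M^0,M^1$ of Step 2 are also $h$-martingales, so $A=1$ and $B=0$.

(ii) Here $M^0,M^1,\hM^0,\hM^1$ solve autonomous differential equations. So the processes \eqref{AB} are deterministic and $C^1$, and $(A_0,B_0)=(1,0)$. The identity \eqref{relation} is deterministic and $P(T<\zeta)>0$. It therefore holds for almost every $t$, and by continuity for every $t$. At $t=0$ it reads $h=g+\pi$, where $\pi(y)=-a_0y-b_0$.

Suppose that $\pi\not\equiv0$. Then $\pi$ has a constant strict sign on some half-line $[y_0,\infty)$. For a large constant $x$, the functions $m=\ce^g_{\cdot,T}(x)$ and $\widehat m=\ce^h_{\cdot,T}(x)$ stay in this half-line. Their difference $d=\widehat m-m$ solves $-d'_t=\kappa_td_t+\pi(\widehat m_t)$ and $d_T=0$, with $|\kappa_t|\le K$. Hence $d_0\neq0$, a contradiction.
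\end{proof}

\begin{Remark}
Part (i) contains the theorem of Chen \cite{Chen} for a one-dimensional Brownian motion. It allows jumps, requires no continuity in time, and replaces the normalization by the condition that $g$ and $h$ agree at $z=0$, $\ell=0$.
\end{Remark}

\subsection{What the optimal stopping times reveal}

A \emph{payoff} is an adapted sequence $(\xi_k)_{k=0,\dots,T}$ of square-integrable random variables.

\begin{theorem}\label{thm_stop}
Let $g,h$ be admissible drivers and $\zeta=\zeta^g$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every payoff, problem \eqref{osp} has the same set of optimal stopping times under $g$ and under $h$.
\item[(ii)] For every payoff, $V_0^g=V_0^h$.
\item[(iii)] $\ce^g_{0,\tau}=\ce^h_{0,\tau}$ on $L^2(\cf_\tau)$ for every $\tau\in\stopo$.
\item[(iv)] There is a gauge with $(A_k,B_k)=(1,0)$ on $\{k<\zeta\}$ for $k=0,\dots,T$, such that $h=g^{A,B}$ before $\zeta$.
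\end{enumerate}
\end{theorem}

We write $g\sim h$ when these conditions hold.

\begin{proof}
Clearly (iii) implies (i) and (ii). For the converse we place the payoff below both solutions, as is done for obstacles in \cite{LT}. Let $\tau\in\stopo$ and $\eta\in L^2(\cf_\tau)$. Take a $g$-martingale $M$ and an $h$-martingale $\hM$ with $M_\tau=\hM_\tau=\eta$, and put $\xi_k=M_k\wedge\hM_k$. By comparison, $\ce^g_{0,\sigma}(\xi_\sigma)\le M_0$ for all $\sigma\in\stopo$, with equality at $\sigma=\tau$. Thus $V^g_0=M_0=\ce^g_{0,\tau}(\eta)$, and likewise $V^h_0=\hM_0=\ce^h_{0,\tau}(\eta)$. If these numbers differ, then (ii) fails. So does (i), since stopping at $0$ is then optimal for exactly one of the two drivers.

By Proposition \ref{suff}, (iv) implies (iii). Assume (iii), and let $(A,B)$ be given by Theorem \ref{thm_rigid}. By \eqref{affine}, $(A_0,B_0)=(1,0)$. Fix $k\in\{1,\dots,T\}$ and $y\in\{0,1\}$, and put $u=\ce^h_{k,T}(\Pi^g_ky)$. By \eqref{affine}, $u=A_ky+B_k$ on $\{k<\zeta\}$. For $G\in\cf_k$ and $w\in L^2(\cf_k)$, set
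$$\tau=k\I_G+T\I_{G^c},\qquad\eta=y\I_G+(\Pi^h_kw)\I_{G^c}.$$
For $f=g$ and $f=h$ we have $\Pi^f_\tau\eta=(\Pi^f_ky)\I_G+(\Pi^h_kw)\I_{G^c}$. By locality, and by (iii) at $T$ and at $\tau$,
\begin{align*}
\ce^h_{0,k}(u\I_G+w\I_{G^c})&=\ce^h_{0,T}(\Pi^g_\tau\eta)=\ce^g_{0,T}(\Pi^g_\tau\eta)=\ce^g_{0,\tau}(\eta)\\
&=\ce^h_{0,\tau}(\eta)=\ce^h_{0,T}(\Pi^h_\tau\eta)=\ce^h_{0,k}(y\I_G+w\I_{G^c}).
\end{align*}
Lemma \ref{separation} gives $u=y$ on $\{k<\zeta\}$. Taking $y=0$ and $y=1$ proves (iv).
\end{proof}

\begin{Remark}
By \eqref{transform}, a gauge changes the variables affinely, multiplies the driver by a positive factor and adds an affine function. In particular, it shifts $\partial_zg$ by $-\alpha_t$. So, before $\zeta$, decisions taken at the integer dates determine at almost every intermediate time whether the driver is concave, convex or affine. They also determine the oscillation of $\partial_zg$, and hence the process $\kappa_t\geq0$ in the driver $-\kappa_t|z|$.
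\end{Remark}

\section{Game options with two risk measures}\label{s4}

A \emph{game option} is a pair of payoffs $X\le Y$ with $X_T=Y_T$. If the buyer chooses $\tau_1\in\stopo$ and the seller chooses $\tau_2\in\stopo$, the buyer receives
$$I(\tau_1,\tau_2)=X_{\tau_1}\I_{\{\tau_1\le\tau_2\}}+Y_{\tau_2}\I_{\{\tau_2<\tau_1\}}.$$
The two players have drivers $f_1$ and $f_2$, and they maximize respectively
$$J_1(\tau_1,\tau_2)=\ce^{f_1}_{0,\tau_1\wedge\tau_2}\big(I(\tau_1,\tau_2)\big),\qquad J_2(\tau_1,\tau_2)=\ce^{f_2}_{0,\tau_1\wedge\tau_2}\big(-I(\tau_1,\tau_2)\big).$$
A \emph{Nash equilibrium} is a pair at which neither player can increase his or her criterion by deviating alone. One exists by \cite[Theorem 4.1]{GQ}.

Put $\check f(t,y,z,\ell)=-f(t,-y,-z,-\ell)$. This driver is admissible when $f$ is, and $J_2=-\ce^{\check f_2}_{0,\tau_1\wedge\tau_2}(I)$. Since $\cf_0$ is trivial, an element of $\stopo$ is either equal to $0$ or at least $1$.

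\subsection{A family of test options}

\begin{lemma}\label{test}
Let $\tau\in\stopo$ with $\tau\geq1$, let $\eta\in L^2(\cf_\tau)$, and let $x\le x'$ be real numbers. Given finitely many pairs of drivers, there is a game option with $(X_0,Y_0)=(x,x')$ and the following property. For each of these pairs $(f_1,f_2)$ and each $\sigma\in\stopo$ with $\sigma\geq1$,
$$J_1(\sigma,\tau)\le J_1(\tau,\tau)=p,\qquad J_2(\tau,\sigma)\le J_2(\tau,\tau)=-q,$$
where $p=\ce^{f_1}_{0,\tau}(\eta)$ and $q=\ce^{\check f_2}_{0,\tau}(\eta)$. In particular, $(\tau,\tau)$ is a Nash equilibrium if and only if $x\le p$ and $x'\geq q$.
\end{lemma}

\begin{proof}
Let $f$ range over the drivers $f_1$ and $\check f_2$ of the given pairs, and let $M^f$ be an $f$-martingale with $M^f_\tau=\eta$. For $k\geq1$ put $X_k=\min_fM^f_{k\wedge\tau}$ and $Y_k=\max_fM^f_{k\wedge\tau}$. For $\sigma\geq1$,
$$I(\sigma,\tau)=X_{\sigma\wedge\tau}\le M^{f_1}_{\sigma\wedge\tau},\qquad I(\tau,\sigma)=Y_{\sigma\wedge\tau}\geq M^{\check f_2}_{\sigma\wedge\tau},$$
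with equality when $\sigma=\tau$. Comparison gives the two inequalities. The only other deviations yield $J_1(0,\tau)=x$ and $J_2(\tau,0)=-x'$.
\end{proof}

\subsection{What the Nash equilibria reveal}

\begin{theorem}\label{thm_game}
Let $f_1,f_2,f_1',f_2'$ be admissible drivers.
\begin{enumerate}
\item[(a)] The pairs $(f_1,f_2)$ and $(f_1',f_2')$ give the same set of Nash equilibria for every game option if and only if $f_1\sim f_1'$ and $f_2\sim f_2'$.
\item[(b)] The following are equivalent:
\begin{enumerate}
\item[(i)] for every game option, $J_1$ takes the same value at all Nash equilibria;
\item[(ii)] for every game option, $J_1+J_2\equiv0$;
\item[(iii)] $\check f_2=f_1^{A,B}$ before $\zeta=\zeta^{f_1}$, for a gauge with $(A_k,B_k)=(1,0)$ on $\{k<\zeta\}$, $k=0,\dots,T$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Equivalent drivers give the same functions $J_1$ and $J_2$. Conversely, fix $\tau\geq1$ and $\eta$, and apply Lemma \ref{test} to both pairs. If the equilibria always agree, the set $\{(x,x'):x\le x',\ x\le p,\ x'\geq q\}$ is the same for both pairs. This set determines $p$ and $q$. Thus condition (iii) of Theorem \ref{thm_stop} holds for both players, the case $\tau=0$ being trivial.

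(b) By Theorem \ref{thm_stop}, (iii) means that $f_1\sim\check f_2$, and this implies (ii). All saddle points of a zero-sum game have the same value, so (ii) implies (i).

Assume (i), and apply Lemma \ref{test} with $x=p\wedge q$ and $x'=q$. Then $(\tau,\tau)$ is an equilibrium with $J_1=p$. The pair $(\tau,0)$ is an equilibrium with $J_1=q$. Indeed, against immediate cancellation the buyer obtains either $q$ or $x\le q$, and the seller has $J_2(\tau,\sigma)\le-q=J_2(\tau,0)$ for all $\sigma$. Hence $p=q$ for all $\tau$ and $\eta$, that is, $f_1\sim\check f_2$.
\end{proof}

\section{Further developments}\label{s5}

\emph{Random exercise dates.} Suppose that $g$ and $h$ satisfy \eqref{mono} with $\theta>-1$. Then $\zeta=\infty$, and $\ce^h_{0,\tau}$ is strictly increasing by the strict comparison theorem of \cite{QS}. Let $\Theta$ be a family of stopping times bounded by $T$ which contains $T$, and which contains $\sigma\I_G+T\I_{G^c}$ whenever $\sigma\in\Theta$ and $G\in\cf_\sigma$. The Bermudan strategies of \cite{GQY} form such a family.

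Then $\ce^g_{0,\tau}=\ce^h_{0,\tau}$ for all $\tau\in\Theta$ if and only if $h=g^{A,B}$ for a gauge equal to $(1,0)$ at time $0$ and at every $\sigma\in\Theta$. To see this, repeat the proof that (iii) and (iv) are equivalent in Theorem \ref{thm_stop}, with $\sigma$ in place of $k$. Instead of Lemma \ref{separation}, use strict monotonicity with $G=\{u>y\}$ and $G=\{u<y\}$.

\medskip
In the next two examples $T=1$, $\nu=0$, $c_t=t\wedge(1-t)$ and $M_t=\E[\xi|\cf_t]$.

\medskip
\emph{Equality cannot be replaced by inequality.} Let $h(t,y)=-c'_t|y|$ and $S_t=e^{c_t}M_t^+-e^{-c_t}M_t^-$. By Tanaka's formula, $S+\int_0^\cdot h(t,S_t)\,dt$ is a submartingale. Since $S_0=\E[\xi]$ and $S_1=\xi$, comparison for subsolutions \cite{EPQ} gives $\ce^0_{0,1}\le\ce^h_{0,1}$. However, every gauge transform of the zero driver is affine, and $h=-|y|$ has no affine minorant on $[0,\frac12)$. So an inequality between two evaluations need not come from an inequality between the drivers after a change of units.

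\medskip
\emph{Quadratic drivers allow non-affine changes of units.} Let $\phi_t(y)=y+c_t\sin y$, which is a diffeomorphism of $\R$ for each $t$. By It\^o's formula, $\phi_t(M_t)$ solves the BSDE whose driver is defined by
$$h\big(t,\phi_t(y),(1+c_t\cos y)z\big)=\big(\tfrac12c_tz^2-c'_t\big)\sin y .$$
This solution ends at $\xi$ and starts at $\E[\xi]$. The driver $h$ has quadratic growth in $z$ and is not a gauge transform of the zero driver.

\appendix
\section{Appendix}

\noindent\textbf{Proof of Proposition \ref{prop_zeta}.}
Let $D$ be ignored by $g$. Taking $\ell'=\I_{D_t}$ in \eqref{ignored} and using the Lipschitz property gives $\nu(D_t)\le K^2$. Let $M$ be a $g$-martingale and $Q_t=\I_{\{t<\zeta_D\}}$. The product rule gives
$$d(QM)_t=Q_{t-}\Big(dM_t-\int_{D_t}\big(M_{t-}+L_t(e)\big)N(dt,de)\Big).$$
By \eqref{ignored}, $QM$ solves the BSDE with terminal value $Q_TM_T$ and Lipschitz driver
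$$Q_{t-}\big(g(t,y,z,\ell\,\I_{E\setminus D_t})+\nu(D_t)y\big),$$
its integrands being $Q_{t-}Z_t$ and $Q_{t-}(L_t\I_{E\setminus D_t}-M_{t-}\I_{D_t})$. By uniqueness, $M_0$ depends only on $Q_TM_T$. Thus $\{\zeta_D\le T\}$ is negligible, and \eqref{negl} gives $\zeta\le\zeta_D$.

We now construct an ignored set with $\zeta_D=\zeta$. Let $H_t=\I_{\{\zeta\le t\}}$, and let $M$ be a $g$-martingale. By Lemma \ref{free}(ii), $M+H$ equals a $g$-martingale $M'$ on $[0,\zeta\wedge T]$. So $H_t=(M'-M)_{t\wedge\zeta}$ is the sum of a continuous process and an integral $\int_0^t\int_E\varphi_s(e)\,\tilde N(ds,de)$, where $\varphi\in H^2_\nu$ vanishes after $\zeta$. The process $H$ therefore jumps only at atoms $(t,e)$ of $N$, and $\varphi_t(e)=\Delta H_t\in\{0,1\}$ at every atom. Put $D=\{\varphi=1\}$. Then
$$H_t=\int_0^t\int_{D_s}N(ds,de),$$
so $\zeta_D=\zeta$. Moreover, $\nu(D_t)\le\|\varphi_t\|_\nu^2<\infty$ a.e., and $D_t=\varnothing$ for $t>\zeta$.

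To check \eqref{ignored}, fix $\ell'\in L^2_\nu$ and a $g$-martingale $M$ with integrands $(Z,L)$. Put
$$S_t=M_t+\int_0^t\int_{D_s}\ell'(e)\,N(ds,de).$$
The integral is a sum of at most one term, whose second moment is at most $T\|\ell'\|^2_\nu$. So $S\in\mathcal S^2$, and $S=M$ before $\zeta$. By Lemma \ref{free}(ii), $S$ solves \eqref{bsde} on $[0,\zeta\wedge T]$. Its integrands are $(Z,L+\ell'\I_D)$ and its drift is $-g(t,M_t,Z_t,L_t)+\int_{D_t}\ell'\,d\nu$. Hence the equality in \eqref{ignored} holds at $(M_t,Z_t,L_t)$, a.e. before $\zeta$. It is trivial after $\zeta$. By Lemma \ref{forward}(iii) and the separability of $L^2_\nu$, the set $D$ is ignored.

Finally, for an ignored set $D$, \eqref{mono} and \eqref{ignored} give
$$-\nu(D_t)\geq\int_{D_t}\theta_t^{0,0,\I_{D_t},0}\,d\nu .$$
If $\theta>-1$ or $\nu=0$, then $\nu(D_t)=0$ a.e. In that case $\zeta_D=\infty$ for every ignored set, and so $\zeta=\infty$. \qed

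\end{document}
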